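# Sharp step sizes for a parallel method for variational inequalities with separate constraint sets in smooth reflexive Banach spaces

Claude

*Autonomous unpublished manuscript*

## Abstract

Yu and Liang proved that a parallel iteration converges to a common solution of finitely many generalized variational inequalities in a Hilbert space, and they asked for an extension to Banach spaces. We give one for every smooth reflexive space, with constraint sets that are sunny nonexpansive retracts. No smoothness constant appears in it. For classical variational inequalities with relaxed $(\eta,\rho)$-cocoercive and $\mu$-Lipschitz continuous mappings, where $0<\sigma=\rho-\eta\mu^2<\mu$, our condition on the step $\lambda$ is

$$\sup\{f(0)+\lambda f'(0):\ |f^{(k)}(t)|\le \mu^ke^{-\sigma t}\ \text{ for all } k\ge0,\ t\ge 0\}<1 .$$

It holds on an interval $(0,\Lambda)$. If each inequality may have its own constraint set, then for every $\lambda>\Lambda$ the iteration diverges on some problem in a subspace of an $L^p$ space. The threshold $\Lambda$ always exceeds three quarters of the Hilbert space value $2\sigma/\mu^2$. It is strictly below that value when $\sigma/\mu$ is small, and the relative loss has exact order $(\sigma/\mu)^3$.

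**AMS Subject Classification:** 47H06; 47H09; 47J25; 41A17.

**Keywords:** relaxed cocoercive mapping, sunny nonexpansive retraction, variational inequality, sharp step size

## 1. Introduction and Preliminaries

The convex feasibility problem (CFP) asks for a point common to finitely many closed convex sets. Yu and Liang [1] studied the case in which each set consists of the solutions of a generalized variational inequality in a Hilbert space. Their Remark 2.5 proposes extending the results to Banach spaces. This paper determines how much of their range of step sizes survives.

Throughout, $E$ is a real smooth reflexive Banach space. Its normalized duality mapping $J$ is single-valued and norm-to-weak continuous. Let $C\subset E$ be nonempty, closed and convex. We use the following terms.

(a) $A:C\to E$ is *$\sigma$-strongly accretive* if
$$\langle Ax-Ay,J(x-y)\rangle\ge\sigma\|x-y\|^2,\quad\forall x,y\in C.$$

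(b) $A$ is *relaxed $(\eta,\rho)$-cocoercive*, where $\eta,\rho>0$, if
$$\langle Ax-Ay,J(x-y)\rangle\ge-\eta\|Ax-Ay\|^2+\rho\|x-y\|^2,\quad\forall x,y\in C.$$

(c) A retraction $Q_C:E\to C$ is *sunny* if $Q_C(Q_Cx+t(x-Q_Cx))=Q_Cx$ for all $x\in E$ and $t\ge0$. The set $C$ is a *sunny nonexpansive retract* if it admits a retraction that is sunny and nonexpansive.

A relaxed $(\eta,\rho)$-cocoercive and $\mu$-Lipschitz continuous mapping is $\sigma$-strongly accretive with $\sigma=\rho-\eta\mu^2$; compare [2]. If $0<\sigma\le\mu$, we say that such a mapping has *type $(\sigma,\mu)$*, and we write $\kappa=\mu/\sigma$.

Let $D\subset C$ be a closed convex sunny nonexpansive retract of $E$, let $A,B:C\to E$, and let $\lambda,\tau>0$. We denote by $GVI(D,B,A)$ the set of $x\in D$ such that

$$\langle x-\tau Bx+\lambda Ax,J(v-x)\rangle\ge0,\quad\forall v\in D. \tag{1.1}$$

For $B=I$ and $\tau=1$ this is the problem of Aoyama, Iiduka and Takahashi [3], and we write $VI(D,A)$. Given $r$ problems of the form (1.1) and $u,x_1\in C$, consider

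$$x_{n+1}=\alpha_nu+\beta_nx_n+\gamma_n\sum_{m=1}^r\delta_{(m,n)}Q_{D_m}(\tau_mB_mx_n-\lambda_mA_mx_n),\quad n\ge1. \tag{$\Upsilon$}$$

The control sequences are always nonnegative and satisfy

$$\alpha_n+\beta_n+\gamma_n=\sum_{m=1}^r\delta_{(m,n)}=1,\qquad \limsup_{n\to\infty}\beta_n<1,\qquad\lim_{n\to\infty}\alpha_n=0. \tag{1.2}$$

In [1], every $D_m$ equals $C$. We allow separate sets, as in the common solution problem of Censor, Gibali, Reich and Sabach [4]. Put
$$\xi(\sigma,\mu;\lambda)=\sqrt{1-2\lambda\sigma+\lambda^2\mu^2}.$$

**Theorem YL** [1]. *Let $E$ be a Hilbert space and $D_m=C$. Let $A_m$ and $B_m$ have types $(\sigma_m,\mu_m)$ and $(\hat\sigma_m,\hat\mu_m)$, and assume that a common solution exists. Suppose that the controls lie in $(0,1)$ and, besides (1.2), satisfy $\liminf\beta_n>0$, $\sum\alpha_n=\infty$ and $\delta_{(m,n)}\to\delta_m\in(0,1)$. If*
$$\xi(\sigma_m,\mu_m;\lambda_m)+\xi(\hat\sigma_m,\hat\mu_m;\tau_m)\le1,\quad 1\le m\le r,$$
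*then $(\Upsilon)$ converges strongly to a common solution.*

For $B_m=I$ and $\tau_m=1$, the condition is $\lambda_m\le2\sigma_m/\mu_m^2$. When this inequality is strict, the mappings in $(\Upsilon)$ are contractions. In a Hilbert space the conclusion then holds for separate sets $D_m$ as well.

Banach space results on relaxed cocoercive mappings commonly assume 2-uniform smoothness and use the inequality $\|x+y\|^2\le\|x\|^2+2\langle y,Jx\rangle+2K^2\|y\|^2$ of Xu [5]; see, for example, [6]. This gives the range $\lambda<\sigma/(K^2\mu^2)$. In $L^p$ with $p\ge2$, that is the Hilbert space range divided by $p-1$.

Without a retraction, step sizes independent of the norm are known. Liu [7] and Sastry and Babu [8] obtained them when $I-A$ maps $C$ into itself. The closest estimate known to us is due to Davydov, Jafarpour, Proskurnikov and Bullo.

**Theorem DJPB** [9]. *Let $A:\mathbb R^n\to\mathbb R^n$ be $\sigma$-strongly accretive and $\mu$-Lipschitz continuous for some norm. Then $I-\lambda A$ has Lipschitz constant at most $e^{-\lambda\sigma}+e^{\lambda\mu}-1-\lambda\mu$.*

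The resulting range falls short of $2\sigma/\mu^2$ by a relative amount of order $\kappa^{-1}$. We show that the true loss has order $\kappa^{-3}$, including in infinite dimensions, with retractions, and for mappings defined only on $C$.

Let $\mathcal F(\sigma,\mu)$ be the set of real $C^\infty$ functions on $[0,\infty)$ with $|f^{(k)}(t)|\le\mu^ke^{-\sigma t}$ for all $k\ge0$ and $t\ge0$. The quantity that replaces $\xi$ is

$$\Phi(\sigma,\mu;\lambda)=\sup_{f\in\mathcal F(\sigma,\mu)}\big(f(0)+\lambda f'(0)\big). \tag{1.3}$$

Rescaling $t$ gives $\Phi(\sigma,\mu;\lambda)=\Phi(\sigma/\mu,1;\lambda\mu)$. Passing from operators to an extremal problem for functions is a classical method in the theory of numerical ranges [10].

The proofs rest on six lemmas. The first is known, and the next two adapt arguments of Bruck [11] and Lindenstrauss [12].

**Lemma 1.1** [11,13]. *A retraction $Q$ of $E$ onto $C$ is sunny and nonexpansive if and only if $\langle x-Qx,J(y-Qx)\rangle\le0$ for all $x\in E$ and $y\in C$.*

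It follows that $GVI(D,B,A)$ is the fixed point set of $Q_D(\tau B-\lambda A)$, and that

$$\|Q_Dx-Q_Dy\|^2\le\langle x-y,J(Q_Dx-Q_Dy)\rangle,\quad\forall x,y\in E. \tag{1.4}$$

Below, $Y_0$ is the linear span of $C-C$, and $Y$ is its closure.

**Lemma 1.2.** *If $C$ is a sunny nonexpansive retract of $E$, then there is a linear projection $P$ of $E$ onto $Y$ such that $\|P\|\le1$ and $\langle Pv,Jy\rangle=\langle v,Jy\rangle$ for all $v\in E$ and $y\in Y$.*

**Proof.** Fix $v\in E$. Any $y_1,\dots,y_n\in Y_0$ lie in the span of $F-F$ for some finite $F\subset C$. If $a$ is the barycenter of $F$, then $a+ty_i\in C$ for all $i$ and all small $t>0$. The point $w=(Q_C(a+tv)-a)/t\in Y$ therefore satisfies $\|w-y_i\|\le\|v-y_i\|$ for each $i$.

By weak compactness of balls, there is a point $Pv\in Y$ with $\|Pv-y\|\le\|v-y\|$ for all $y\in Y_0$, and hence for all $y\in Y$. In particular $\|Pv\|\le\|v\|$. For a unit vector $y\in Y$, smoothness gives

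$$M-\langle Pv,Jy\rangle\le\|My-Pv\|\le\|My-v\|=M-\langle v,Jy\rangle+o(1)\quad(M\to\infty).$$

Using both $y$ and $-y$, we obtain $\langle Pv,Jy\rangle=\langle v,Jy\rangle$. The functionals $Jy$ with $y\in Y$ separate the points of $Y$. Hence $P$ is linear and is the identity on $Y$. ∎

**Lemma 1.3.** *Let $G:C\to Y$ be $\sigma$-strongly accretive and $\mu$-Lipschitz continuous. Then $I-\lambda G$ has Lipschitz constant at most $\Phi(\sigma,\mu;\lambda)$.*

**Proof.** Fix distinct $x,x'\in C$. Let $F\subset C$ be finite and contain both points. On the affine hull of $F$, choose a smooth probability density $\phi$ with compact support in the relative interior of $\operatorname{conv}F$. For $0<\varepsilon<1$, put

$$G_\varepsilon(w)=\frac1{1-\varepsilon}\int G\big((1-\varepsilon)w+\varepsilon b\big)\phi(b)\,db .$$

This mapping is defined and $C^1$ on a relative neighborhood of $\operatorname{conv}F$. It is $\sigma$-strongly accretive and $\mu$-Lipschitz continuous there. Hence the linear mapping
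$$L_F=\int_0^1G_\varepsilon'(x'+s(x-x'))\,ds$$
from $\operatorname{span}(F-F)$ into $Y$ satisfies

$$\|L_Fy\|\le\mu\|y\|,\qquad\langle L_Fy,Jy\rangle\ge\sigma\|y\|^2. \tag{1.5}$$

Choose $\varepsilon=\varepsilon(F)$ so that $L_F(x-x')=G_\varepsilon x-G_\varepsilon x'$ is within $1/|F|$ of $Gx-Gx'$. Take pointwise weak limits along an ultrafilter that refines the inclusion order on the sets $F$, and extend the limit by continuity. We obtain a linear operator $L:Y\to Y$ that satisfies (1.5) and $L(x-x')=Gx-Gx'$.

Differentiating $\|e^{-tL}y\|^2$ shows that $\|e^{-tL}\|\le e^{-\sigma t}$. For unit vectors $y\in Y$ and $y^*\in Y^*$, the function $f(t)=\langle e^{-tL}y,y^*\rangle$ thus belongs to $\mathcal F(\sigma,\mu)$. Since $f(0)+\lambda f'(0)=\langle y-\lambda Ly,y^*\rangle$, we get $\|I-\lambda L\|\le\Phi(\sigma,\mu;\lambda)$. Apply this to $x-x'$. ∎

**Lemma 1.4.** *Let $0<\sigma\le\mu$ and $s=\lambda\sigma>0$. Then*

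$$\xi(\sigma,\mu;\lambda)\le\Phi(\sigma,\mu;\lambda)\le e^{-s}+\kappa^2(e^{-s}-1+s). \tag{1.6}$$

*There is a unique $\Lambda=\Lambda(\sigma,\mu)$ such that $\Phi<1$ for $0<\lambda<\Lambda$ and $\Phi>1$ for $\lambda>\Lambda$. It satisfies*

$$\frac{2\sigma}{\mu^2+\sigma^2/3}<\Lambda\le\frac{2\sigma}{\mu^2}. \tag{1.7}$$

**Proof.** For the lower bound in (1.6), use the functions $\operatorname{Re}(ce^{-zt})$ with $|c|=1$ and $z=\sigma+i\sqrt{\mu^2-\sigma^2}$. The upper bound follows from

$$f(0)+\lambda f'(0)=f(\lambda)-\int_0^\lambda(\lambda-t)f''(t)\,dt .$$

That upper bound is less than $1$ exactly when $s/(1-e^{-s})<1+\kappa^{-2}$. Since $s/(1-e^{-s})<1+s/2+s^2/12$, this holds for $s\le2/(\kappa^2+1/3)$. Finally, $\Phi$ is finite and convex in $\lambda$, equals $1$ at $\lambda=0$, and exceeds $1$ for $\lambda>2\sigma/\mu^2$. ∎

The next bound uses a two-point expansion in even and odd derivatives, of the kind studied by Whittaker [14].

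**Lemma 1.5.** *Let $0<\sigma\le1$, $0<\lambda\le1$ and $\theta=\arcsin\lambda$. Then*

$$\Phi(\sigma,1;\lambda)\le e^{-\sigma\theta}+1-\cos\theta-\frac2\pi(\sin\theta-\theta\cos\theta)\big(1-e^{-\pi\sigma/2}\big). \tag{1.8}$$

**Proof.** Put $N(y)=\sin\theta y-\lambda y$ and

$$U(y)=1-\cos\theta y-N(y)\tan\frac{\pi y}2,\qquad V(y)=\frac{N(y)}{\cos(\pi y/2)}.$$

Since $N(\pm1)=0$, both functions are analytic for $|y|<3$. The function $U$ is even with $U(0)=0$, the function $V$ is odd, and

$$1-i\lambda y=e^{-i\theta y}+U(y)+iV(y)e^{-i\pi y/2}. \tag{1.9}$$

First, we show that the Taylor coefficients $u_k$ of $U$ and $v_k$ of $V$ are nonnegative. We have

$$U(y)=1+\lambda y\tan\frac{\pi y}2-\frac{\cos((\pi/2-\theta)y)}{\cos(\pi y/2)} .$$

Thus $U$ and $V$ are $O(|y|)$ on the boundaries of the squares with vertices $2j(\pm1\pm i)$, $j\in\mathbb N$. For $k\ge2$, the residue theorem gives

$$u_k=\frac4\pi\sum_n\frac{d_n}{n^{k+1}}\quad(k\text{ even}),\qquad v_k=\frac4\pi\sum_n(-1)^{(n+1)/2}\frac{d_n}{n^{k+1}}\quad(k\text{ odd}).$$

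Here $n$ runs over the odd integers $n\ge3$, and

$$d_n=n\sin\theta-\sin n\theta=2\sin\theta\sum_{|j|\le(n-1)/2}\sin^2j\theta .$$

Hence $d_3=4\lambda^3$ and $0\le d_n\le\lambda^3n^3/6$. In particular $u_k\ge0$. For odd $k\ge5$,

$$\sum_{n\ge5}d_n\Big(\frac3n\Big)^{k+1}\le\frac{3^6\lambda^3}6\sum_{n\ge5}n^{-3}\le\frac{3^6\lambda^3}{6\cdot36}<d_3,$$

so $v_k>0$. Also $v_1=\theta-\sin\theta>0$, and

$$v_3=\frac{\pi^2}8(\theta-\sin\theta)-\frac{\theta^3}6\ge\frac{\theta^3}6\Big[\frac{\pi^2}8\Big(1-\frac{\pi^2}{80}\Big)-1\Big]>0 .$$

Next, let $f\in\mathcal F(\sigma,1)$. The linear functional $y^k\mapsto i^kf^{(k)}(0)$ is bounded on power series with absolutely summable coefficients. By Taylor's theorem, it sends $y^ke^{-ity}$ to $i^kf^{(k)}(t)$ for $t\ge0$. Applying it to (1.9), we find

$$f(0)+\lambda f'(0)\le e^{-\sigma\theta}+U(1)+e^{-\pi\sigma/2}V(1).$$

Since $V(1)=\frac2\pi(\sin\theta-\theta\cos\theta)$ and $U(1)=1-\cos\theta-V(1)$, this proves (1.8). ∎

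The last lemma constructs functions that exceed the Hilbert space value $\xi$.

**Lemma 1.6.** *Let $\sigma\to0^+$.*

(i) *If $\lambda/\sigma\to1$, then $\Phi(\sigma,1;\lambda)\ge\xi(\sigma,1;\lambda)+(\frac14+o(1))\sigma^4$.*

(ii) *There is $c_1>0$ such that, for all small $\sigma$, some linear combination $f\in\mathcal F(\sigma,1)$ of six complex exponentials satisfies $f(0)+2\sigma f'(0)\ge1+c_1\sigma^5$ and $f'(0)=\sigma+O(\sigma^3)$.*

**Proof.** In case (ii), put $\lambda=2\sigma$.

*Step 1: a function independent of $\sigma$.* Fix $a$ with $3/\pi<a<1$, and let $\delta>0$ be small. Put $b=0$ in case (i) and $b=\delta$ in case (ii). Choose $z\in\mathbb C$ with $\operatorname{Re}z=a\delta$ and $|z|=1-\delta^2$. Determine $v(t)=\operatorname{Re}(ce^{-zt})$ by $v'(0)=b$ and $v''(0)=-1-\delta$.

The equation $v''+2a\delta v'+|z|^2v=0$ gives $\operatorname{Re}c=v(0)=1+\delta+O(\delta^2)$. Also $\operatorname{Im}c=O(\delta)$, so $|c|=1+\delta+O(\delta^2)$. Put

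$$h(t)=v(t)+be^{-t}-q,\qquad q=v(0)+b-1=\delta+b+O(\delta^2).$$

Then $h(0)=1$, $h'(0)=0$ and $h''(0)=-1-\delta+b$. Since $|v^{(k)}(t)|\le|c|e^{-a\delta t}$ and $0\le be^{-t}\le q$, for small $\delta$ we have

$$\begin{aligned}|h^{(k)}(t)|&\le1+(1+e^{-\pi/2}-a\pi/2)\delta+O(\delta^2)<1&&(k\ge1,\ t\ge\pi/2),\\|h(t)|&\le1+(3-a\pi)\delta+O(\delta^2)<1&&(t\ge\pi).\end{aligned} \tag{1.10}$$

In case (i), $|h^{(k)}(0)|\le1+2\delta$ for all $k$. In case (ii),

$$h'''(0)=2a\delta(1+\delta)-|z|^2\delta-\delta=2(a-1)\delta+O(\delta^2)<0 .$$

Fix $\delta$ so that these statements hold, $|c|<3/2$, and $b+q<1/2$.

*Step 2: the candidate.* Write $\sigma=\sin\psi$, $\omega=\cos\psi$ and $\xi=\xi(\sigma,1;\lambda)$. Define $t_0=\lambda+O(\sigma^3)$ by $1-\lambda\sigma+i\lambda\omega=\xi e^{i\omega t_0}$. In case (ii), $\xi=1$ and $\omega t_0=2\psi$. The function $f_0(t)=e^{-\sigma t}\cos\omega(t-t_0)$ satisfies $f_0(0)+\lambda f_0'(0)=\xi$ and

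$$e^{\sigma t}f_0^{(k)}(t)=\cos(\vartheta+k\pi/2),\qquad\vartheta=\omega(t-t_0)+k\psi .$$

Define $h_\sigma(t)=\operatorname{Re}(c_\sigma e^{-zt})+be^{-t}-q_\sigma e^{-\sigma t}$ by the conditions

$$h_\sigma(t_0)=f_0(t_0),\qquad h_\sigma'(t_0)=f_0'(t_0),\qquad h_\sigma''(0)=h''(0)+\sigma^{3/2}.$$

As $\sigma\to0$, this real linear system for $(c_\sigma,q_\sigma)$ tends to the nonsingular system solved by $(c,q)$. Hence $(c_\sigma,q_\sigma)\to(c,q)$.

The functions $H_k(t)=e^{\sigma t}h_\sigma^{(k)}(t)$ converge locally uniformly to $h^{(k)}$, and

$$|H_k(t)|\le|c_\sigma||z|^ke^{-(a\delta-\sigma)t}+b+q_\sigma .$$

For small $\sigma$, therefore, $|H_k|\le2$ everywhere, and $|H_k(t)|\le1$ once $k+t$ exceeds a constant independent of $\sigma$. Since $H_k'=\sigma H_k+H_{k+1}$, the functions $H_k'$ and $H_k''$ are uniformly bounded too. Put

$$f=(1-\varepsilon)f_0+\varepsilon h_\sigma,\qquad\varepsilon=\varepsilon_0\sigma^2 .$$

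Here $\varepsilon_0$ is any fixed number in $(0,1/(2\delta))$ in case (i), and $\varepsilon_0=1$ in case (ii).

*Step 3: $f\in\mathcal F(\sigma,1)$ for small $\sigma$.* Suppose not. Along a sequence $\sigma\to0$, there are $k$, $t$ and a sign $\varsigma=\pm1$ with

$$(1-\varepsilon)\big(1-\varsigma\cos(\vartheta+k\pi/2)\big)<\varepsilon\big(\varsigma H_k(t)-1\big). \tag{1.11}$$

The right side is positive, so $k+t$ is bounded. Pass to a subsequence on which $k$ and $\varsigma$ are constant and $t\to t_*$. Then $\varsigma\cos(t_*+k\pi/2)=1$ and $|h^{(k)}(t_*)|\ge1$.

If $t_*>0$, then $t_*\ge\pi/2$, and $t_*\ge\pi$ when $k=0$. This contradicts (1.10). Hence $t_*=0$, $k$ is even, $\varsigma=(-1)^{k/2}$ and $\vartheta\to0$. Now (1.11) becomes

$$(\tfrac12+o(1))\vartheta^2<\varepsilon\big(\varsigma H_k(t)-1\big). \tag{1.12}$$

We rule out each even value of $k$.

- Let $k=0$. Since $H_0(t_0)=1$ and $H_0'(t_0)=0$, the right side of (1.12) is $O(\varepsilon\vartheta^2)$. This is impossible.
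- Let $k\ge2$ in case (i). Then $\vartheta\ge(k-1+o(1))\sigma$, so $(k-1)^2/2\le\varepsilon_0(|h^{(k)}(0)|-1)$. The right side equals $\varepsilon_0\delta<1/2$ for $k=2$, and it is at most $2\varepsilon_0\delta<1$ for $k\ge4$. Both are contradictions.
- Let $k\ge4$ in case (ii). Then $\vartheta\ge2\sigma$, while the right side of (1.12) is at most $\sigma^2$. This is impossible.
- Let $k=2$ in case (ii). Then $\vartheta=\omega t$ and $-H_2(t)-1\le Mt-\sigma^{3/2}$ for a constant $M$. Thus (1.12) forces both $t>\sigma^{3/2}/M$ and $t<3M\sigma^2$, which is impossible.

*Step 4: the value of $f$.* Put $g=h_\sigma-f_0$. Its derivatives are uniformly bounded and $g(t_0)=g'(t_0)=0$, so $g'(0)=O(\sigma)$. Taylor's formula for $g(t_0)$, together with $t_0=\lambda+O(\sigma^3)$, gives

$$f(0)+\lambda f'(0)=\xi+\varepsilon\Big(-\frac{t_0^2}2g''(0)-\frac{t_0^3}6g'''(0)+O(\sigma^4)\Big).$$

In case (i), $g''(0)\to-\delta$, so the value is $\xi+(\varepsilon_0\delta/2+o(1))\sigma^4$. Since $\varepsilon_0\delta$ can be arbitrarily close to $1/2$, assertion (i) follows.

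In case (ii), $g''(0)=\sigma^{3/2}$ and $g'''(0)\to h'''(0)<0$. The value is $1+(\frac43|h'''(0)|+o(1))\sigma^5$. Finally, $f'(0)=\sigma+\varepsilon g'(0)=\sigma+O(\sigma^3)$. ∎

## 2. Main results

**Theorem 2.1.** *Let $E$ be a smooth reflexive Banach space. Let $C$ and $D_1,\dots,D_r\subset C$ be closed convex sunny nonexpansive retracts of $E$. Let $A_m,B_m:C\to E$ have types $(\sigma_m,\mu_m)$ and $(\hat\sigma_m,\hat\mu_m)$. Assume that $\bigcap_{m=1}^rGVI(D_m,B_m,A_m)\ne\emptyset$ and*

$$q_m:=\Phi(\sigma_m,\mu_m;\lambda_m)+\Phi(\hat\sigma_m,\hat\mu_m;\tau_m)<1,\quad1\le m\le r, \tag{2.1}$$

*where the second term is omitted if $B_m=I$ and $\tau_m=1$. Then $Q_{D_m}(\tau_mB_m-\lambda_mA_m)$ is $q_m$-Lipschitz continuous on $C$, and the common solution is unique. Under (1.2), the sequence $(\Upsilon)$ converges strongly to it.*

**Proof.** Take $P$ from Lemma 1.2. The mappings $PA_m,PB_m:C\to Y$ inherit the accretivity and Lipschitz bounds of $A_m$ and $B_m$. Put $T_m=\tau_mB_m-\lambda_mA_m$. Since

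$$PT_m=(I-\lambda_mPA_m)-(I-\tau_mPB_m),$$

Lemma 1.3 shows that $PT_m$ is $q_m$-Lipschitz continuous. If $B_m=I$ and $\tau_m=1$, the second bracket is constant on $C$.

For $x,y\in C$, the vector $w=Q_{D_m}T_mx-Q_{D_m}T_my$ lies in $Y$. By (1.4),

$$\|w\|^2\le\langle T_mx-T_my,Jw\rangle=\langle PT_mx-PT_my,Jw\rangle\le q_m\|x-y\|\|w\| .$$

This proves the Lipschitz bound, and hence the uniqueness of the common solution $x^*$. The iterates stay in $C$. With $q=\max_mq_m$, they satisfy

$$\|x_{n+1}-x^*\|\le\big(1-(1-q)\gamma_n\big)\|x_n-x^*\|+\alpha_n\|u-x^*\| .$$

By (1.2), $\liminf\gamma_n>0$ and $\alpha_n\to0$. Therefore $x_n\to x^*$. ∎

The next theorem shows that, for $B_m=I$, no smaller function can replace $\Phi$. A single expanding step would not suffice for this. We use the retractions to return the iterate to the worst direction after every step.

**Theorem 2.2.** *Let $0<\sigma<\mu$, $\lambda>0$ and $0<\chi_0<\Phi(\sigma,\mu;\lambda)$. There are $p\in(2,\infty)$, a closed subspace $E$ of an $L^p$ space, a linear mapping $A:E\to E$ of type $(\sigma,\mu)$, and lines $D_1,\dots,D_r$ through $0$ with the following properties.*

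(a) *Each $D_m$ is a sunny nonexpansive retract of $E$, and $VI(D_m,A)=\{0\}$.*

(b) *The linear mapping $R=\frac1r\sum_{m=1}^rQ_{D_m}(I-\lambda A)$ has an eigenvector $\bar x$ with eigenvalue $\chi>\chi_0$.*

*If $\lambda>\Lambda(\sigma,\mu)$, one may take $\chi_0=1$. In that case, run $(\Upsilon)$ with $C=E$, $A_m=A$, $\lambda_m=\lambda$, $B_m=I$, $\tau_m=1$, $\delta_{(m,n)}=1/r$, $u=0$ and $x_1=\bar x$. Then $\|x_n\|\to\infty$ for all $\{\alpha_n\}$, $\{\beta_n\}$, $\{\gamma_n\}$ that satisfy (1.2).*

**Proof.** First, we construct the operator. Choose $f\in\mathcal F(\sigma,\mu)$ with $f(0)+\lambda f'(0)>\chi_0$. Let $X_0$ be the linear span of $f,f',f'',\dots$. With $c=(\sigma+\mu)/2$, define on $X_0$

$$Ag=-(1-\varepsilon)g'+\varepsilon cg,\qquad T=I-\lambda A .$$

Fix $\varepsilon\in(0,1)$ and $\chi_1$ with $(Tf)(0)>\chi_1>\chi_0$. Then fix $s<\sigma$ and $\ell>\mu$ such that

$$\rho:=(1-\varepsilon)s+\varepsilon c>\sigma,\qquad(1-\varepsilon)\ell+\varepsilon c\le\mu .$$

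For $p>2$, give $X_0$ the norm

$$\|g\|_p^p=\sum_{k=0}^\infty\int_0^\infty\big|\ell^{-k}e^{st}g^{(k)}(t)\big|^p\,dt .$$

It is finite because $s<\sigma$ and $\ell>\mu$. The completion $X$ is a closed subspace of $L^p(\mathbb N_0\times[0,\infty))$. Shifting $k$ gives $\|g'\|_p\le\ell\|g\|_p$. If $g\in X_0$ and $\|g\|_p=1$, integration by parts gives

$$\langle-g',Jg\rangle=-\frac1p\sum_k\ell^{-kp}\int_0^\infty e^{pst}\big(|g^{(k)}|^p\big)'\,dt=s+\frac1p\sum_k\ell^{-kp}|g^{(k)}(0)|^p\ge s .$$

Thus $A$ extends to a $\rho$-strongly accretive operator on $X$ with $\|A\|\le\mu$. It is relaxed $(\eta,\rho)$-cocoercive with $\eta=(\rho-\sigma)/\mu^2$, so it has type $(\sigma,\mu)$.

As $p\to\infty$, the norms of $f$ and $Tf$ tend to the corresponding supremum norms. The first limit is at most $1$, and the second is at least $(Tf)(0)$. Hence, for all large $p$, the unit vectors $d=f/\|f\|_p$ and $e=Td/\|Td\|_p$ satisfy $\langle Td,Je\rangle>\chi_1$.

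Next, we construct the sets. Put $M=1+\lambda\mu$, so that $\|T\|\le M$. Choose $\nu\in(0,1)$ and $r$, independently of $p$, with $\nu\chi_1-2M/r>\chi_0$. Let $E$ be the $\ell^p$-sum of $r$ copies of $X$, and let $A$ act on each coordinate. It still has type $(\sigma,\mu)$.

Let $v_m\in E$ have $m$th coordinate $e$ and all other coordinates $\nu d$. Put $D_m=\mathbb Rv_m$. The projection

$$Q_{D_m}x=\frac{\langle x,Jv_m\rangle}{\|v_m\|^2}\,v_m$$

is linear and has norm one, so it is sunny and nonexpansive. Clearly $0\in VI(D_m,A)$. Any $x\in VI(D_m,A)$ satisfies $\langle Ax,Jx\rangle\le0$, so $x=0$. This proves (a).

All coordinates of $\bar x=\frac1r\sum_mv_m$ equal $y=\nu d+(e-\nu d)/r$. Therefore $Q_{D_m}T\bar x=\chi v_m$ for every $m$, where

$$\chi=\frac{\langle Ty,Je\rangle+(r-1)\nu^{p-1}\langle Ty,Jd\rangle}{1+(r-1)\nu^p}\ge\frac{\nu\chi_1-2M/r-(r-1)\nu^{p-1}M}{1+(r-1)\nu^p}.$$

For large $p$, this gives $\chi>\chi_0>0$. In particular $\bar x\ne0$. Averaging over $m$ gives $R\bar x=\chi\bar x$, which proves (b).

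Finally, for the stated data, $x_{n+1}=\big(1-\alpha_n+\gamma_n(\chi-1)\big)x_n$. If $\chi>1$, these factors are at least $1-\alpha_n$, and their lower limit exceeds $1$. They are positive whenever $\alpha_n<1$, and then $\|x_n\|\to\infty$.

One restriction must be added to the last sentence of the theorem: it requires $\alpha_n<1$ for every $n$, as is assumed in [1]. A step with $\alpha_n=1$ would discard the iterate and replace it by $u=0$. ∎

It remains to compare $\Lambda$ with the Hilbert space threshold.

**Theorem 2.3.** *There is an absolute constant $c>0$ such that, as $\kappa=\mu/\sigma\to\infty$,*

$$\frac{c+o(1)}{\kappa^3}\le1-\frac{\Lambda(\sigma,\mu)}{2\sigma/\mu^2}\le\frac{\pi/3+o(1)}{\kappa^3}. \tag{2.2}$$

*Moreover,*

$$\min_{\lambda>0}\Phi(\sigma,\mu;\lambda)=1-\frac1{2\kappa^2}+\frac1{8\kappa^4}+o(\kappa^{-4}). \tag{2.3}$$

For comparison, $\min_\lambda\xi=1-\frac1{2\kappa^2}-\frac1{8\kappa^4}+O(\kappa^{-6})$.

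**Proof.** By scaling, assume $\mu=1$. For $\lambda=O(\sigma)$ and $\theta=\arcsin\lambda$, we have

$$\begin{aligned}e^{-\sigma\theta}&=1-\sigma\lambda-\frac{\sigma\lambda^3}6+\frac{\sigma^2\lambda^2}2+O(\sigma^6),\\1-\cos\theta&=\frac{\lambda^2}2+\frac{\lambda^4}8+O(\sigma^6),\\\frac2\pi(\sin\theta-\theta\cos\theta)\big(1-e^{-\pi\sigma/2}\big)&=\frac{\sigma\lambda^3}3-\frac{\pi\sigma^2\lambda^3}{12}+O(\sigma^6).\end{aligned}$$

With $\Delta=\lambda^2-2\sigma\lambda$, Lemma 1.5 therefore gives

$$\Phi(\sigma,1;\lambda)\le1+\frac\Delta2+\frac{\Delta^2}8+\frac{\pi\sigma^2\lambda^3}{12}+O(\sigma^6). \tag{2.4}$$

Take $\lambda=2\sigma(1-c'\sigma^3)$ with a fixed $c'>\pi/3$. The right side of (2.4) is $1+2(\pi/3-c')\sigma^5+O(\sigma^6)$, which is less than $1$ for small $\sigma$. This proves the upper bound in (2.2).

For the lower bound, take $f$ from Lemma 1.6(ii) and $\lambda=2\sigma-c_1\sigma^4/2$. For small $\sigma$,

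$$f(0)+\lambda f'(0)\ge1+\tfrac12c_1\sigma^5+O(\sigma^7)>1. \tag{2.5}$$

Hence $\Lambda<\lambda$, and we may take $c=c_1/4$.

The choice $\lambda=\sigma$ in (2.4) gives the upper bound in (2.3). Any minimizer $\lambda$ then satisfies

$$1-\sigma^2+(\lambda-\sigma)^2=\xi^2\le\Phi^2\le1-\sigma^2+O(\sigma^4),$$

so $\lambda/\sigma\to1$. Lemma 1.6(i) now gives $\Phi\ge\sqrt{1-\sigma^2}+(\frac14+o(1))\sigma^4$, which is the matching lower bound. ∎

Theorem 2.1 and (1.7) give an explicit range for the classical variational inequality.

**Corollary 2.4.** *Let $E$, $C$, $D_m$ and $A_m$ be as in Theorem 2.1. Let $B_m=I$ and $\tau_m=1$, and assume that $\bigcap_{m=1}^rVI(D_m,A_m)\ne\emptyset$. If (1.2) holds and*

$$0<\lambda_m\le\frac{2\sigma_m}{\mu_m^2+\sigma_m^2/3},\quad1\le m\le r,$$

*then $(\Upsilon)$ converges strongly to the common solution. In particular, $\lambda_m\le3\sigma_m/(2\mu_m^2)$ suffices in every $L^p$ with $1<p<\infty$.*

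The full Hilbert space range cannot be kept.

**Corollary 2.5.** *If $\mu/\sigma$ is sufficiently large, there is $\lambda<2\sigma/\mu^2$ for which both statements below hold.*

(a) *On some subspace of an $L^p$ space, with $2<p<\infty$ and of dimension at most six, there is a linear mapping $A$ of type $(\sigma,\mu)$ such that $I-\lambda A$ is not nonexpansive.*

(b) *In some finite-dimensional subspace of an $L^p$ space, with $2<p<\infty$, there are problems $VI(D_m,A)$ with $A$ of type $(\sigma,\mu)$ and a unique common solution for which $(\Upsilon)$ is unbounded. This holds with step $\lambda$, equal weights, suitable $u$ and $x_1$, and any controls in $(0,1)$ that satisfy (1.2).*

**Proof.** Rescale the function and the step in (2.5), and use them in the proof of Theorem 2.2 with $\chi_0=1$. The derivatives of this function span a space $X$ of dimension at most six, and $\|Td\|_p>1$. The space $E$ has dimension at most $6r$. ∎

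**Remark 2.6.** Smoothness cannot simply be dropped if accretivity is required only for some $j(x-y)\in J(x-y)$. In $\mathbb R^2$ with the $\ell^1$ norm, let $C$ be the first axis, $Q_C(x,y)=(x,0)$ and $A(x,0)=(-x,2x)$. With $j(x,0)=(x,x)$, the mapping $A$ is $1$-strongly accretive and $3$-Lipschitz continuous. Yet $Q_C(I-\lambda A)=(1+\lambda)I$ on $C$ for every $\lambda>0$.

**Remark 2.7.** The threshold $\Lambda$ has been shown to be sharp for $(\Upsilon)$ when $B_m=I$, $\tau_m=1$, the number $r$ is arbitrary, and the sets $D_m$ may differ. Convergence at $\lambda=\Lambda$ is not decided. When every $D_m$ equals $C$, as in [1], Theorem 2.1 applies, and Corollary 2.5(a) shows that the nonexpansiveness used in [1] fails inside the Hilbert space range. We do not know whether $(\Upsilon)$ can diverge in that case for $\Lambda<\lambda<2\sigma/\mu^2$. For general $B_m$, condition (2.1) is claimed only to be sufficient.

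## Abbreviation

CFP: convex feasibility problem.

## References

1. Yu L, Liang M: **Convergence theorems of solutions of a generalized variational inequality.** *Fixed Point Theory Appl* 2011, **2011**:19.
2. Saeidi S: **Comments on relaxed (γ, r)-cocoercive mappings.** *Int J Nonlinear Anal Appl* 2010, **1**:54-57.
3. Aoyama K, Iiduka H, Takahashi W: **Weak convergence of an iterative sequence for accretive operators in Banach spaces.** *Fixed Point Theory Appl* 2006, **2006**:Article ID 35390.
4. Censor Y, Gibali A, Reich S, Sabach S: **Common solutions to variational inequalities.** *Set-Valued Var Anal* 2012, **20**:229-247.
5. Xu HK: **Inequalities in Banach spaces with applications.** *Nonlinear Anal* 1991, **16**:1127-1138.
6. Cai G, Bu S: **Strong convergence theorems based on a new modified extragradient method for variational inequality problems and fixed point problems in Banach spaces.** *Comput Math Appl* 2011, **62**:2567-2579.
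7. Liu L: **Approximation of fixed points of a strictly pseudocontractive mapping.** *Proc Am Math Soc* 1997, **125**:1363-1366.
8. Sastry KPR, Babu GVR: **Approximation of fixed points of strictly pseudocontractive mappings on arbitrary closed, convex sets in a Banach space.** *Proc Am Math Soc* 2000, **128**:2907-2909.
9. Davydov A, Jafarpour S, Proskurnikov AV, Bullo F: **Non-Euclidean monotone operator theory and applications.** *J Mach Learn Res* 2024, **25**.
10. Bonsall FF, Duncan J: **Numerical Ranges II.** Cambridge University Press, Cambridge; 1973.
11. Bruck RE: **Nonexpansive projections on subsets of Banach spaces.** *Pacific J Math* 1973, **47**:341-355.
12. Lindenstrauss J: **On nonlinear projections in Banach spaces.** *Michigan Math J* 1964, **11**:263-287.
13. Reich S: **Asymptotic behavior of contractions in Banach spaces.** *J Math Anal Appl* 1973, **44**:57-70.
14. Whittaker JM: **On Lidstone's series and two-point expansions of analytic functions.** *Proc London Math Soc* 1934, **36**:451-469.
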